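# Local Maxima of the Likelihood in Large Additive Two-way ANOVA Models under Heteroscedasticity

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum likelihood estimators (MLEs) in the additive two-way ANOVA model with unequal cell variances are computed by hill climbing. The iteration reaches the MLE from every starting value exactly when the likelihood equations have one solution. We count the solutions for normal data from the additive model in an $a\times b$ layout. We assume that $a\to\infty$, that $b\ge a$ grows at most polynomially in $a$, that the cell sizes are bounded, and that the variances are bounded away from zero and infinity. For cells of size at least three, the count is governed by an explicit index $\Lambda$. If $\Lambda$ has a finite limit, then with probability tending to one there are exactly $3^X$ solutions and $2^X$ local maxima, where $X$ is asymptotically Poisson with mean $\Lambda$. If $\Lambda\to\infty$, there are at least $2^{(1-o_P(1))\Lambda}$ local maxima. For a common cell size $n\ge2$, the likelihood is unimodal with probability tending to one if and only if $b=o(a^{n/2-1})$. Thus five observations per cell are necessary and sufficient when $b/a$ is bounded. With four, the asymptotic probability of multimodality is at least $1-\exp\{16/(3\pi)-2\}\approx0.26$.

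**Keywords:** Heteroscedasticity · Hill climbing · Likelihood equations · Poisson limit · Two-way ANOVA.

## 1 Introduction

Variety trials and interlaboratory studies often produce two-way tables with many rows and columns but few replicates in each cell. The precision of the measurements may change from cell to cell. Mondal and Kumar (2026) developed likelihood ratio tests (LRTs) for the two-way model with arbitrary cell variances. Their tests for interaction and for treatment effects need the MLE under the additive model. They compute it by a hill climbing algorithm, which they state converges to the MLE. Such an algorithm can stop at any local maximum. This raises a question of design: how many replicates per cell make the likelihood of a large table unimodal?

Multiple solutions have been studied for the Behrens–Fisher problem. Sugiura and Gupta (1987) found by simulation that three solutions are infrequent under the null hypothesis. Buot et al. (2007) counted the complex solutions in the multivariate problem, and Belloni and Didier (2008) gave a globally convergent algorithm for it. Drton (2008) proved that the null probability of multiple solutions tends to zero as both sample sizes grow, and asked for extensions to more complicated models. For the Cauchy location model, Reeds (1985) showed that the number of false local maxima is asymptotically Poisson with mean $1/\pi$. In growing dimension, Mei et al. (2018) proved that the stationary points of an empirical risk correspond to those of the population risk, provided that the Hessian of the loss is sub-exponential.

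These results do not cover a large table with small cells. The numbers of mean and variance parameters both grow, and, as in Neyman and Scott (1948), no variance can be estimated consistently. The Hessian of the profile likelihood has polynomial tails, and we shall see that the correspondence with the population can fail. To our knowledge, the number of local maxima in this setting has not been determined.

Consider the additive model
$$Y_{ijk}=\alpha_i+\zeta_j+\epsilon_{ijk};\quad k=1,\dots,n_{ij};\ i=1,\dots,a;\ j=1,\dots,b,\tag{1}$$
where $\sum_i\alpha_i=0$ and the errors are independent $N(0,\sigma_{ij}^2)$ variables. The data are assumed to follow (1), and the likelihood is maximized over all positive variances. Limits are taken as $a\to\infty$ under the conditions
$$a\le b\le a^K,\qquad 2\le n_{ij}\le K,\qquad K^{-1}\le\sigma_{ij}^2\le K,\tag{2}$$
for a fixed $K$. We write "whp" for "with probability tending to one".

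For cells of size at least three, we show that the asymptotic probability of unimodality is $e^{-\Lambda}$ for an explicit index $\Lambda$. When $\Lambda$ is bounded, we describe all solutions of the likelihood equations. They arise from a few cells with very small sample variances, and each such cell doubles the number of local maxima. A Poisson count of exceptional observations goes back to Reeds (1985). We also use the leave-out reduction to a scalar problem that is familiar from convex regression (El Karoui et al., 2013). The main work is to exclude every other solution in dimension $a+b-1$, and to prove that the exceptional cells act separately.

Section 2 relates the algorithm to the likelihood equations. Section 3 states the results on the number of solutions, and Section 4 derives the required cell sizes. Section 5 concludes. The proofs are given in the Appendix.

## 2 The Likelihood Equations

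### 2.1 The profile likelihood

Let $\bar Y_{ij}$ be the cell mean and $s_{ij}^2=n_{ij}^{-1}\sum_k(Y_{ijk}-\bar Y_{ij})^2$. Maximizing over the variances gives, up to a constant, the negative profile log-likelihood
$$F(\alpha,\zeta)=\sum_{i,j}\frac{n_{ij}}2\log\left\{s_{ij}^2+(\bar Y_{ij}-\alpha_i-\zeta_j)^2\right\}.$$
Solutions of the likelihood equations correspond to critical points of $F$, and local maxima of the likelihood correspond to local minima of $F$. Let $N$ denote the number of solutions and $M$ the number of local maxima. The likelihood is *unimodal* if $M=1$.

### 2.2 The hill climbing algorithm

With an arbitrary starting value, the iteration of Mondal and Kumar (2026) is the following.

**Algorithm 1.** Repeat these steps.

1. Minimize $\sum_{i,j} n_{ij}\sigma_{ij}^{-2}(\bar Y_{ij}-\alpha_i-\zeta_j)^2$ over $\alpha$, subject to $\sum_i\alpha_i=0$.
2. Minimize the same sum over $\zeta$.
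3. Set $\sigma_{ij}^2=s_{ij}^2+(\bar Y_{ij}-\alpha_i-\zeta_j)^2$.

The next result follows from standard arguments; compare Oberhofer and Kmenta (1974).

**Proposition 1.** *Suppose that all $n_{ij}\ge2$. Almost surely, $N$ is finite, the MLE is unique, and Algorithm 1 converges to a solution from every starting value. It converges to the MLE from every starting value if and only if $N=1$. Each local maximum attracts a nonempty open set of starting values.*

## 3 Number of Local Maxima

### 3.1 The index $\Lambda$

Define
$$w_{ij}=\frac{n_{ij}}{\sigma_{ij}^2},\qquad R_{ij}=\frac1{\sum_{j'}w_{ij'}}+\frac1{\sum_{i'}w_{i'j}},\qquad h_{ij}=w_{ij}R_{ij}.$$
Here $h_{ij}$ is the approximate leverage of the cell. We have $\sum_{i,j}h_{ij}=a+b$, and $h_{ij}\asymp1/a$ under (2). For $n\ge3$, let
$$\kappa_n=\frac{8(n/2)^{n/2}}{n(n-2)\sqrt\pi\,\Gamma\left(\frac{n-1}2\right)}\int_0^{\pi/4}(\sin\varphi)^{n-2}(\cos2\varphi)^{n/2}\,d\varphi.\tag{3}$$
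The index of the layout is
$$\Lambda=\sum_{i,j}\kappa_{n_{ij}}\,h_{ij}^{\,n_{ij}/2}.$$

To motivate it, consider a cell of size $n$ whose sample standard deviation and residual are both of order $a^{-1/2}$. This has probability of order $a^{-n/2}$. The other cells contribute an approximately quadratic term to $F$, as a function of the fitted mean of this cell. After rescaling, the fitted mean is governed by
$$\Phi_\omega(z)=\tfrac12z^2+\tfrac12\log\{s^2+(x-z)^2\},\qquad\omega=(x,s)\in\mathbb R\times(0,\infty).$$
The critical points of $\Phi_\omega$ are the roots of a cubic. Let $\mathcal T$ be the open set of $\omega$ for which there are three distinct roots, giving two minima separated by a maximum. A cell whose rescaled data lie in $\mathcal T$ is called a *trap*. The Appendix makes this definition precise and shows that $\Lambda$ is asymptotically the mean number of traps.

### 3.2 Layouts with a bounded index

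**Theorem 1.** *Suppose that (2) holds, all $n_{ij}\ge3$, and $\Lambda\to\Lambda_0\in[0,\infty)$. There is a random variable $X$, converging in distribution to the Poisson law with mean $\Lambda_0$, such that whp*
$$N=3^X,\qquad M=2^X.$$
*More precisely, whp $F$ has exactly $\binom Xk2^{X-k}$ critical points at which its Hessian has $k$ negative eigenvalues, for $k=0,\dots,X$. The largest difference between two solutions is $O_P(a^{-1/2})$ in a fitted cell mean and $O_P(1)$ in the log-likelihood.*

In this range, using a wrong solution therefore changes the log-likelihood ratio for interaction by $O_P(1)$.

### 3.3 Layouts with a large index

**Theorem 2.** *Suppose that (2) holds, all $n_{ij}\ge3$, and $\Lambda\to\infty$. For every $\varepsilon>0$, whp $M\ge2^{(1-\varepsilon)\Lambda}$.*

### 3.4 Cells of size two

The constant $\kappa_n$ is not defined for $n=2$, and a separate argument is needed.

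**Theorem 3.** *Suppose that (2) holds and all $n_{ij}=2$. Then whp $M\ge2$.*

## 4 Required Cell Sizes

**Corollary 1.** *Suppose that (2) holds.*

*(i) If all $n_{ij}\ge3$, then $P(M=1)=e^{-\Lambda}+o(1)$ and $P(N=1)=e^{-\Lambda}+o(1)$.*

*(ii) If all cells have the same fixed size $n\ge2$, the likelihood is unimodal whp if and only if $b=o(a^{n/2-1})$. When $b/a$ is bounded, this means $n\ge5$.*

*(iii) If all $n_{ij}=4$, then*
$$\limsup P(M=1)\le\exp\left\{\frac{16}{3\pi}-2\right\}\approx0.739.$$
*The bound is attained by square layouts with equal true variances.*

*Proof.* Part (i) follows by applying Theorems 1 and 2 along subsequences on which $\Lambda$ converges in $[0,\infty]$. Part (ii) follows from $\Lambda\asymp b\,a^{1-n/2}$ for $n\ge3$, and from Theorem 3 for $n=2$. For (iii), formula (3) gives $\kappa_4=1/2-4/(3\pi)$. By the Cauchy–Schwarz inequality, $\sum h_{ij}^2\ge(a+b)^2/(ab)\ge4$. Equality holds when $a=b$ and the variances are equal. ∎

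Table 1 gives the values obtained from (3).

**Table 1.** The index for an $a\times a$ layout with cell size $n$ and equal true variances.

| $n$ | $\kappa_n$ | $\Lambda$ | Limit of $P(M=1)$ |
|---|---|---|---|
| 3 | 0.3005 | $0.850\sqrt a$ | 0 |
| 4 | 0.0756 | $0.302$ | 0.739 |
| 5 | 0.0262 | $0.148/\sqrt a$ | 1 |
| 6 | 0.0105 | $0.084/a$ | 1 |

**Example 1.** Suppose that a square layout satisfying (2) was planned with five observations per cell. Some observations are lost, so that $k_3$ cells have size three and $k_4$ cells have size four. Then
$$\Lambda\asymp k_3a^{-3/2}+k_4a^{-2}+(a^2-k_3-k_4)a^{-5/2}.$$
The likelihood remains unimodal whp if and only if $k_3=o(a^{3/2})$ and $k_4=o(a^2)$. A vanishing fraction of cells of size three can thus destroy unimodality.

## 5 Conclusion

In a large, nearly square additive layout satisfying (2), five observations per cell ensure whp that hill climbing finds the MLE from every starting value. With a smaller common cell size, there is a nonvanishing probability that it fails on an open set of starting values. For four observations in a square layout with equal true variances, the number of local maxima is asymptotically $2^X$, where $X$ is Poisson with mean $2-16/(3\pi)$.

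The results are asymptotic, and Theorems 2 and 3 give only lower bounds. We have not treated layouts that mix cells of size two with larger cells. Nor have we determined which local maximum is reached from the particular starting value of Mondal and Kumar (2026).

## Appendix

### A.1 Notation and preliminary results

By subtracting the true means, we may take them to be zero. The letter $C$ denotes positive constants depending only on $K$, and $a$ is assumed large.

Regard the rows and columns as vertices $v$, and a cell $e=(i,j)$ as an edge joining two of them. Put $\theta_i=\alpha_i$ and $\theta_j=-\zeta_j$. The fitted mean is $\mu_e=\theta_i-\theta_j=\iota_e^T\theta$. Adding a constant to $\theta$ does not change the fit, so we may work on
$$V=\Big\{u:\ \frac1a\sum_iu_i+\frac1b\sum_ju_j=0\Big\}.$$
Write $\|u\|$ for the maximum norm, and $\|u\|_*^2=a^{-1}\sum_iu_i^2+b^{-1}\sum_ju_j^2$. Let $k_v\ge a$ be the number of cells at $v$, and let $\operatorname{av}_v$ denote an average over these cells. Put $d_v=\sum_{e\ni v}w_e\asymp k_v$, so that $R_e=1/d_i+1/d_j\asymp1/a$.

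With $y_e=\bar Y_e$, we have
$$F=\sum_ef_e(\mu_e),\qquad f_e=n_e\log\rho_e,\qquad\rho_e(t)^2=s_e^2+(y_e-t)^2.$$
Here $|f_e^{(r)}|\le C\rho_e^{-r}$ for $r=1,2,3$. The pair $(y_e,s_e)$ consists of the first coordinate, and the length of the remaining coordinates, of a vector $Z\sim N_n(0,w^{-1}I)$, where $n=n_e$ and $w=w_e$. Its density is
$$\Big(\frac w{2\pi}\Big)^{n/2}\frac{2\pi^{(n-1)/2}}{\Gamma(\frac{n-1}2)}\,s^{n-2}e^{-w(y^2+s^2)/2}.\tag{4}$$
Hence whp
$$\max_e|y_e|\le\log a,\qquad\min_es_e\ge a^{-C}.\tag{5}$$

The even function $\bar f_e(t)=Ef_e(t)$ satisfies
$$\bar f_e'(t)/t\ge C^{-1}(1+t^2)^{-1}.\tag{6}$$
To see this, let $D(|z|)$ be the Laplacian of the radial function $nE\log|Z-z|$. Then $\bar f_e'(t)=t^{1-n}\int_0^tr^{n-1}D(r)\,dr$ for $t>0$. For $n\ge3$, Jensen's inequality gives
$$D(|z|)=n(n-2)E|Z-z|^{-2}\ge \frac{n(n-2)}{n/w+|z|^2}.$$
For $n=2$, $D$ is $4\pi$ times the density of $Z$. Both cases give (6).

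For $n\ge3$, the independence of $|Z|$ and $Z/|Z|$ also gives
$$Ef_e''(0)=nE\frac{s_e^2-y_e^2}{|Z|^4}=n\Big(1-\frac2n\Big)\frac w{n-2}=w_e.\tag{7}$$

We shall use the following consequence of Bernstein's inequality.

**(B)** A sum of independent variables in $[0,B]$ with total mean at most $m$ exceeds $2m+CB\log a$ with probability at most $a^{-K-2}$.

**Lemma 1.** *At a critical point of $F$, consecutive values in the ordered list of the $\theta_v$ differ by at most $\max_e|y_e|$.*

*Proof.* Suppose there is a larger gap, and raise all coordinates above it by the same amount. Only the cells crossing the gap are affected, and there is at least one. Each has $|\mu_e|>|y_e|$, and its fitted mean moves away from zero. The derivative of $F$ in this direction is therefore positive, a contradiction. ∎

**Proof of Proposition 1.** The function $f_e'(t)=n_e\operatorname{Re}(t-y_e+\sqrt{-1}\,s_e)^{-1}$ has a nonzero gradient in $(y_e,s_e)$, and the $\iota_e$ span the dual of $V$. Hence $(\theta,y,s)\mapsto\nabla F$ is a submersion. By the parametric form of Sard's theorem, almost surely all critical points are nondegenerate. They lie in a bounded set by Lemma 1, so $N<\infty$.

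The value $\min F$ is locally Lipschitz in the data, and hence differentiable almost everywhere. At a point of differentiability, its gradient in $(y_e,s_e)$ equals $n_e(y_e-\mu_e,s_e)/\rho_e(\mu_e)^2$ for every minimizer. This determines $\mu_e$, so the MLE is unique.

Each step of Algorithm 1 takes the unique maximizer over one block of parameters. A full cycle is thus a continuous map that fixes the solutions and strictly increases the likelihood elsewhere. Upper level sets are compact, so all limit points of the iterates are solutions. Since these are finitely many fixed points of a continuous map, the iterates converge. The assertion about $N=1$ follows.

Finally, take a small closed ball about a local maximum that contains no other solution. By continuity, a smaller ball is mapped into it. The points of the larger ball with nearly maximal likelihood lie in the smaller ball. They therefore form an invariant neighbourhood, from which the iterates converge to that local maximum. ∎

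### A.2 Location of the solutions

**Lemma 2.** *Assume (2). Consider all critical points if every $n_e\ge3$, and the global minimizer if every $n_e=2$. Whp each of these points can be shifted by a constant so that some coordinate is zero and*
$$\frac1a\sum_i\min(\theta_i^2,1)+\frac1b\sum_j\min(\theta_j^2,1)\le Ca^{-1/5}.$$

*Proof.* By Lemma 1 and (5), it suffices to consider $\theta\in[0,2b\log a]^{a+b}$. In the first case, put
$$\xi_e(t)=tf_e'(t),\qquad B_e=n_e(1+|y_e|/s_e).$$
In the second case, put
$$\xi_e(t)=f_e(t)-f_e(0),\qquad B_e=C(\log a+|\log s_e|+|y_e|).$$
In both cases $|\xi_e(t)|\le B_e$ for $|t|\le2b\log a$, and $\sum_e\xi_e(\mu_e)\le0$ at the points considered. By (6) and (4),
$$E\xi_e(t)\ge C^{-1}\min(t^2,1),\qquad E\big[B_e1\{B_e>a^{1/4}\}\big]\le Ca^{-1/4}.$$
By Markov's inequality, the cells with $B_e>a^{1/4}$ whp contribute at most $ab\,a^{-1/5}$ in absolute value to the sum.

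For fixed $\theta$, apply Hoeffding's inequality to $\sum_e\xi_e(\mu_e)1\{B_e\le a^{1/4}\}$. It falls below its mean by $ab\,a^{-1/5}$ with probability at most $\exp(-ba^{1/10}/2)$. A grid of mesh $a^{-C}$ in the cube has at most $\exp(Cb\log a)$ points. Under (5), the $\xi_e$ have Lipschitz constants bounded by a fixed power of $a$ on this range. A union bound over a sufficiently fine grid therefore gives, whp,
$$\sum_e\min(\mu_e^2,1)\le Cab\,a^{-1/5}.$$

Choose a row $i_0$ whose contribution is at most the average, and shift $\theta$ so that $\theta_{i_0}=0$. This gives the bound for the columns. The bound for the rows follows by averaging $\min(\theta_i^2,1)\le2\min(\mu_{ij}^2,1)+2\min(\theta_j^2,1)$. ∎

**Lemma 3.** *Under the assumptions of Theorem 1, whp every critical point satisfies $\max_e|\mu_e|\le Ca^{-1/30}$.*

*Proof.* Since $\Lambda$ is bounded, at most $O(a^{n/2})$ cells have size $n$. By (4),
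$$P\big(\min_es_e\le a^{-4/5}\big)=O\Big(\sum_{3\le n\le K}a^{n/2-4(n-1)/5}\Big)\to0.$$
Put $\tau=a^{-1/30}$. We have $E[s_e^{-1}1\{s_e\le\tau\}]\le C\tau$. Applying (B) with $B=a^{4/5}$ shows that whp, for all $v$,
$$\operatorname{av}_v\,s_e^{-1}1\{s_e\le\tau\}\le C\tau.$$

The function $\chi_e=f_e'1\{s_e>\tau\}$ is bounded by $C/\tau$ and is $C\tau^{-2}$-Lipschitz. Also $|E\chi_e-\bar f_e'|\le C\tau$. By Hoeffding's inequality and a grid in $t$, whp
$$|\operatorname{av}_v\{\chi_e(t)-E\chi_e(t)\}|\le\tau\quad\text{for all }v\text{ and }|t|\le2\log a.$$

Take a critical point, shifted as in Lemma 2, and a row with $|\theta_i|\le2\log a$. Its likelihood equation is $\operatorname{av}_if_e'(\theta_i-\theta_j)=0$. Moreover,
$$\operatorname{av}_i|\chi_e(\theta_i-\theta_j)-\chi_e(\theta_i)|\le\frac C{\tau^2b}\sum_j\min(|\theta_j|,1)\le C\tau^{-2}a^{-1/10}=C\tau.$$
Together these estimates give $|\operatorname{av}_i\bar f_e'(\theta_i)|\le C\tau$. By (6), $|\theta_i|\le C\tau$. The same argument applies to columns.

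Thus no $|\theta_v|$ lies in $(C\tau,2\log a]$. Since one coordinate is zero, a value beyond $2\log a$ would contradict Lemma 1 and (5). ∎

### A.3 Regular and special cells

In Sections A.3–A.5, all $n_e\ge3$. Put
$$\ell=a^{-1/300},\qquad\delta=\ell^7,\qquad s_0=(a\ell)^{-1/2}.$$
A cell is *special* if $|y_e|\le2\delta$ and $s_e\le s_0$, and *regular* otherwise. The probability that $e$ is special is $p_e\asymp\delta s_0^{n_e-1}\le C\ell^6/a$.

Let $S$ be the set of special cells, and $m_v$ their number at $v$. Whp
$$|S|\le Cb\ell^6,\qquad m_v\le C(1+\ell k_v/a)\quad\text{for all }v.\tag{8}$$
The first bound follows from (B). For the second, use $P(m_v\ge r)\le(3k_v\max_ep_e/r)^r$. This is at most $(C\ell^5)^r$ when $r\ge1+\ell k_v/a$. In particular, $m_v/k_v\le C/a$.

For a regular cell, let $\tilde f_e$ be the $C^2$ function that equals $f_e$ on $[-\delta,\delta]$ and is quadratic on each side of this interval. Define
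$$G=\sum_{e\notin S}\tilde f_e(\mu_e),\qquad\tilde F=G+\sum_{e\in S}f_e(\mu_e).$$
Then $\tilde F=F$ wherever $\max_e|\mu_e|\le\delta$.

Call weights $c=(c_e)$ *admissible* if $c_e=0$ for $e\in S$ and $c_e\in f_e''([-\delta,\delta])$ otherwise. Put $H_c=\sum_ec_e\iota_e\iota_e^T$. Every Hessian of $G$ has this form. By the mean value theorem, $\nabla G(\theta)-\nabla G(\theta')=H_c(\theta-\theta')$ for some admissible $c$. For a vector $g$, write $\hat g_v=g_v/d_v$.

**Lemma 4.** *Whp the following hold for all admissible $c$, all $u\in V$, and $g=H_cu$.*

*(i) $\sum_{e\ni v}c_e=d_v\{1+O(\ell\log a)\}$ for all $v$, and $u^TH_cu\ge C^{-1}ab\|u\|_*^2$.*

*(ii) $\|u-\hat g\|\le C\ell\log a\,\|\hat g\|+C\ell^{-2}\|\hat g\|_*$.*

*(iii) The unique minimizer $\theta^0$ of $G$ on $V$ satisfies $\|\theta^0\|\le a^{-1/3}$.*

*Proof.* Put $\eta_e^0=f_e''(0)1\{\rho_e(0)>\ell\}$ and $\eta_e=\eta_e^0-E\eta_e^0$. Then $|\eta_e|\le C\ell^{-2}$. By (4) and (7), $|E\eta_e^0-w_e|\le C\ell$.

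For a special cell, $c_e=\eta_e^0=0$. If $\rho_e(0)>\ell$, then $|c_e-\eta_e^0|\le C\delta/\ell^3\le C\ell$. In the remaining case, $\eta_e^0=0$ and $|c_e|\le C\Delta_e$, where
$$\Delta_e=\rho_e(0)^{-2}1\{|y_e|>2\delta,\ \rho_e(0)\le\ell\}+s_e^{-2}1\{|y_e|\le2\delta,\ s_e>s_0\}.$$
Here $\Delta_e\le a\ell$ and $E\Delta_e\le C(\ell+\delta\log a)\le C\ell$. By (B), whp every admissible $c$ can be written as
$$c_e=w_e+\eta_e+r_e,\qquad\max_v\operatorname{av}_v|r_e|\le C\ell\log a.$$

Hoeffding's inequality gives $\max_v|\operatorname{av}_v\eta_e|\le\ell$ whp. Let $\Xi$ be the $a\times b$ matrix $(\eta_{ij})$. Its entries are independent and centred, so $E\operatorname{tr}(\Xi\Xi^T)^2\le C\ell^{-8}ab^2$. By Markov's inequality, its spectral norm is whp at most $\ell\sqrt{ab}$.

The first assertion of (i) is now immediate. For $u\in V$, the row and column averages of $u$ have opposite signs, so $\sum_e(u_i-u_j)^2\ge ab\|u\|_*^2$. Also
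$$|u^TH_\eta u|\le2\ell ab\|u\|_*^2,\qquad|u^TH_ru|\le C\ell\log a\cdot ab\|u\|_*^2.$$
These bounds prove the second assertion.

Since $u^Tg\le Cab\|u\|_*\|\hat g\|_*$, part (i) gives $\|u\|_*\le C\|\hat g\|_*$. The equation at vertex $v$ is
$$g_v=u_v\sum_{e\ni v}c_e-\sum_{e=\{v,v'\}}(w_e+\eta_e+r_e)u_{v'}.$$
Hence $|\hat g_v-u_v|\le C\ell\log a\,\|u\|+C\ell^{-2}\|u\|_*$. Substituting $\|u\|\le\|\hat g\|+\|u-\hat g\|$ proves (ii).

Finally, the variables $f_e'(0)1\{e\notin S\}$ are independent and symmetric. They have variance at most $C$ and are bounded by $C\sqrt{a\ell}$. By Bernstein's inequality, $g=-\nabla G(0)$ whp satisfies $\|\hat g\|\le C\sqrt{\log a/a}$. Applying (ii) with $u=\theta^0$ proves (iii). ∎

Let $\mathcal F$ be the $\sigma$-field generated by $S$ and the data in the regular cells. From now on we work on the $\mathcal F$-measurable event where (8) and Lemma 4 hold. Put $\mu_e^0=\iota_e^T\theta^0$ and $x_e=y_e-\mu_e^0$. The *mark* of $e\in S$ is
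$$\omega_e=(x_e,s_e)/\sqrt{n_eR_e}.$$
A *trap* is a special cell with $\omega_e\in\mathcal T$.

Given $\mathcal F$, the marks are independent. Define
$$\nu_n(dx\,ds)=\Big(\frac n{2\pi}\Big)^{n/2}\frac{2\pi^{(n-1)/2}}{\Gamma(\frac{n-1}2)}s^{n-2}\,dx\,ds,\qquad\gamma_e=\frac{h_e^{n_e/2}}{p_e}.$$
By (4), every Borel set $B$ satisfies
$$P(\omega_e\in B\mid\mathcal F)\le\gamma_e\,\nu_{n_e}(B).\tag{9}$$
For bounded $B$, equality holds up to a factor $1+o(1)$, uniformly in $e$. Indeed, by Lemma 4(iii), the corresponding values of $(y_e,s_e)$ lie inside the window defining a special cell.

We have $\max_e\gamma_e\le Ca^{-1/2}/\delta\to0$. Chebyshev's inequality thus gives, for each $n$,
$$\sum_{e\in S,\ n_e=n}\gamma_e=\sum_{e:\ n_e=n}h_e^{n/2}+o_P(1+\Lambda).\tag{10}$$

Call $e\in S$ *isolated* if no other special cell lies in its column and, when $b\le a/\ell$, none lies in its row. Given $e\in S$, this fails with probability at most $C\ell^5$. Therefore
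$$E\sum_{e\in S\text{ not isolated}}\gamma_e\le C\ell^5\Lambda.\tag{11}$$

**Lemma 5.** *We have $\nu_n(\mathcal T)=\kappa_n$. The set of $\omega$ for which $\Phi_\omega$ has a degenerate critical point is closed in the upper half-plane and has measure zero.*

*Proof.* With $r=x-z$, the equation $\Phi_\omega'(z)=0$ becomes
$$x=x_s(r):=r+\frac r{s^2+r^2},\qquad\text{where}\quad x_s'(r)=1+\frac{s^2-r^2}{(s^2+r^2)^2}.$$
For each $s$, the derivative has at most four zeros, so at most four values of $x$ are degenerate. Closedness follows because critical points stay bounded as $\omega$ varies in a compact set.

A point of $\mathcal T$ has exactly one root with $x_s'(r)<0$, and other points have none. Hence the section of $\mathcal T$ at height $s$ has length $\int(-x_s'(r))_+\,dr$. Put $r=\pm\rho\cos\varphi$ and $s=\rho\sin\varphi$. Then
$$\int_{\mathcal T}s^{n-2}\,dx\,ds=2\int_0^{\pi/4}\sin^{n-2}\varphi\int_0^{\sqrt{\cos2\varphi}}(\rho^{n-3}\cos2\varphi-\rho^{n-1})\,d\rho\,d\varphi.$$
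The inner integral is $2(\cos2\varphi)^{n/2}/\{n(n-2)\}$. This gives (3). ∎

### A.4 Proof of Theorem 1

Let $X$ be the number of traps. Given $\mathcal F$, it is a sum of independent indicators whose largest probability tends to zero. By (9), (10) and Lemma 5, its conditional mean tends to $\Lambda_0$ in probability. Hence $X$ has the stated Poisson limit.

Fix $\varepsilon>0$. We prove the remaining assertions outside an event of probability $O(\varepsilon)+o(1)$.

*Step 1: Reduction to the special cells.* For $q\in\mathbb R^S$, let $\theta(q)\in V$ be the unique solution of $\nabla G(\theta)=\sum_{e\in S}q_e\iota_e$. It is a $C^1$ function of $q$, by strong convexity. Put $t_e(q)=\iota_e^T\theta(q)-\mu_e^0$. The critical points of $\tilde F$ correspond bijectively to the solutions of
$$q_e=\frac{n_e\{x_e-t_e(q)\}}{s_e^2+\{x_e-t_e(q)\}^2},\qquad e\in S.\tag{12}$$

For $g=\sum_{e\in S}(q_e-q_e')\iota_e$, the bounds (8) give
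$$\|\hat g\|\le C\|q-q'\|/a,\qquad\|\hat g\|_*\le C\ell^3\|q-q'\|/a.$$
Lemma 4(ii) now yields
$$\|\theta(q)-\theta(q')\|\le C\|q-q'\|/a.\tag{13}$$
For an isolated cell it also yields
$$|t_e(q)-t_e(q')-R_e(q_e-q_e')|\le C\ell\log a\,\|q-q'\|/a.\tag{14}$$
When $b>a/\ell$, the other special cells in the row are absorbed in (14), because $m_i/b\le C\ell/a$.

The *decoupled system* is (12) with $t_e(q)$ replaced by $R_eq_e$. In the variables $z_e=q_e\sqrt{R_e/n_e}$, it reads $\Phi_{\omega_e}'(z_e)=0$ for $e\in S$.

*Step 2: A bound on all solutions.* Let $L\ge1$. Suppose that a solution of either system has
$$\|q\|=|q_e|\in[2^kL\sqrt a,\ 2^{k+1}L\sqrt a)$$
for some $k\ge0$. By (12), both $s_e$ and $|x_e-t_e|$ are at most $n_e/|q_e|$. Also $|t_e|\le C|q_e|/a$ by (13). Thus $\omega_e$ lies in the rectangle
$$|x|\le C2^kL,\qquad s\le C/(2^kL).$$
Its $\nu_{n_e}$-measure is at most $C(2^kL)^{2-n_e}\le C/(2^kL)$. Sum (9) over $e$ and $k$, and use (10). For $L$ large, outside probability $\varepsilon+o(1)$, every solution of either system has $\|q\|<L\sqrt a$.

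By (13) and Lemma 4(iii), all critical points of $\tilde F$ then satisfy $\max_e|\mu_e|<\delta$. By Lemma 3, the same holds whp for $F$. The two functions therefore have the same critical points and agree near each of them.

*Step 3: Elimination of the passive cells.* Choose a constant $L'$ that is large compared with $L$. Let $A$ be the set of special cells with $|\omega_e|\le L'$, and call the cells in $P=S\setminus A$ *passive*.

For $e\in P$ and $\|q\|\le2L\sqrt a$, we have $\rho_e(\mu_e^0+t_e)\ge C^{-1}L'/\sqrt a$. The right side of (12) is then at most $L\sqrt a$ in absolute value. Its Lipschitz constant in $q$ is at most $C/L'^2\le1/2$.

By contraction, each $q_A$ with $\|q_A\|\le2L\sqrt a$ determines a unique solution $q_P(q_A)$ of the passive equations in this cube. This solution is $C^1$ and $1$-Lipschitz in $q_A$. The same argument for the decoupled system, together with Step 2, shows that no passive cell is a trap.

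*Step 4: Counting.* By (9)–(11) and Lemma 5, the following hold outside a further probability $\varepsilon+o(1)$:

- $|A|$ is bounded by a constant.
- All cells of $A$ are isolated.
- Their marks lie in a fixed compact subset of the upper half-plane on which $\Phi_\omega$ has only nondegenerate critical points.

Put $T(q_A)=t_A(q_A,q_P(q_A))$. By (14), uniformly on the cube,
$$T_e=R_eq_e+o(a^{-1/2}),\qquad DT=\operatorname{diag}(R_e)+o(1/a).\tag{15}$$
In the variables $z_e$, the remaining equations are therefore a $C^1$ perturbation of size $o(1)$ of
$$\Phi_{\omega_e}'(z_e)=0,\qquad e\in A.$$
This system has bounded dimension and $3^X$ zeros, all nondegenerate and lying in the inner half of the cube. By compactness and the inverse function theorem, the perturbed system has exactly one zero near each of them and no other zeros. Hence $N=3^X$.

*Step 5: Types of the critical points.* At a critical point, put
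$$H=\nabla^2G+\sum_{e\in P}f_e''\iota_e\iota_e^T.$$
By Step 3 and (8), the quadratic form of the sum is at most $CL'^{-2}ab\|u\|_*^2$ in absolute value. Thus $H$ is positive definite on $V$, by Lemma 4(i).

Let $J$ have columns $\iota_e$, $e\in A$. Differentiating $\nabla G+\sum_{e\in P}f_e'\iota_e=Jq_A$ gives $DT=J^TH^{-1}J$. Decompose $V$ into $\ker J^T$ and its $H$-orthogonal complement. This shows that $\nabla^2F$ has as many negative eigenvalues as
$$(DT)^{-1}+\operatorname{diag}(f_e'')_{e\in A}.$$
Multiply this matrix on both sides by $\operatorname{diag}(\sqrt{R_e})$. By (15), the result is $\operatorname{diag}(\Phi_{\omega_e}''(z_e))+o(1)$.

Each trap offers two minima and one maximum, and each other cell of $A$ offers one minimum. The count $\binom Xk2^{X-k}$ follows, and in particular $M=2^X$.

Finally, (13) and Step 2 bound the differences between fitted means by $CL/\sqrt a$. Along a segment in $q_A$ joining two solutions, the differential of $G+\sum_{e\in P}f_e$ is $\sum_{e\in A}q_e\,dT_e$. Its integral is bounded by a constant, by (15). The changes in $f_e$ for $e\in A$ are also bounded, since the marks lie in a compact set. As $\varepsilon$ was arbitrary, the theorem follows. ∎

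### A.5 Proof of Theorem 2

Choose a compact $\mathcal K\subset\mathcal T$ with $\nu_n(\mathcal K)\ge(1-\varepsilon/2)\kappa_n$ for $3\le n\le K$. Let $A$ now be the set of isolated special cells with marks in $\mathcal K$. By (9)–(11) and the conditional Chebyshev inequality, whp $|A|\ge(1-\varepsilon)\Lambda$.

By compactness, there are $r,\beta>0$ with the following property for all $\omega\in\mathcal K$. The two local minimizers of $\Phi_\omega$ are more than $2r$ apart, and each such minimizer $z^*$ satisfies
$$\Phi_\omega(z)\ge\Phi_\omega(z^*)+\beta\quad\text{for }r/2\le|z-z^*|\le r.\tag{16}$$
Also, $z^*$ and $\Phi_\omega(z^*)-\min\Phi_\omega$ are bounded on $\mathcal K$.

Select one local minimizer $z_e^*$ for each $e\in A$. Write $z_e=(\mu_e-\mu_e^0)/\sqrt{n_eR_e}$. Let $\theta\in V$ minimize the coercive, lower semicontinuous function
$$\tilde F(\theta)+\log a\cdot\#\{e\in A:|z_e-z_e^*|>r\}.\tag{17}$$
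This function is invariant under constant shifts, so $\theta$ is a minimizer on the whole space. Put $u=\theta-\theta^0$ and $g=\nabla G(\theta)$.

Move one coordinate $\theta_v$ by $\min(1,|\hat g_v|/2)$, against the sign of $g_v$. By Lemma 4(i), $G$ decreases by at least $|g_v|\min(1,|\hat g_v|/2)/2$. Since $f_e(t')-f_e(t)\le n_e\log(1+|t'-t|/s_e)$, the other terms in (17) increase by at most $Cm_v\log a$ under (5). Minimality and $m_v/k_v\le C/a$ therefore give
$$\hat g_v^2\le Cm_v\log a/k_v.\tag{18}$$
By (8), $\|\hat g\|\le C\sqrt{\log a/a}$ and $\|\hat g\|_*\le C\ell^3\sqrt{\log a/a}$. Lemma 4(ii) yields
$$\|u-\hat g\|\le C\ell(\log a)^{3/2}a^{-1/2}.\tag{19}$$
In particular, $\tilde F=F$ near $\theta$.

Fix $e=(i,j)\in A$. Let $U=\{i,j\}$ if $b\le a/\ell$, and $U=\{j\}$ otherwise. Then $e$ is the only special cell at each $v\in U$, and $d_v\le Ca/\ell$. By (18) and (19), for $v\in U$,
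$$\sqrt{d_v}\,|\hat g_v|\le C\sqrt{\log a},\qquad\sqrt{d_v}\,|u_v-\hat g_v|\le C\ell^{1/2}(\log a)^{3/2}.$$

Replace $u_v$, $v\in U$, by values $u_v'$ with $\sqrt{d_v}\,u_v'$ bounded. No regular cell joins two vertices of $U$. Taylor's formula and Lemma 4(i) thus show that $G$ changes by
$$\tfrac12\sum_{v\in U}d_v(u_v'^2-u_v^2)+o(1).\tag{20}$$
We choose the new values so that $z_e$ becomes $z_e^*$. Put $t^*=\sqrt{n_eR_e}\,z_e^*$.

- If $U=\{i,j\}$, take $u_i'=t^*/(R_ed_i)$ and $u_j'=-t^*/(R_ed_j)$. Then $\sum_Ud_vu_v'^2=n_ez_e^{*2}$, while $\sum_Ud_vu_v^2\ge n_ez_e^2$ by the Cauchy–Schwarz inequality.
- If $U=\{j\}$, take $u_j'=u_i-t^*$. Here $R_ed_j=1+O(\ell)$, and $|u_i|\le C\sqrt{\ell\log a/a}$ by (8), (18) and (19). The same two relations hold up to $o(1)$.

In both cases, (20) and the minimality of $\theta$ imply
$$n_e\Phi_{\omega_e}(z_e)+\log a\cdot1\{|z_e-z_e^*|>r\}\le n_e\Phi_{\omega_e}(z_e^*)+o(1).$$
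The error is uniform in $e$ and in the selection. For large $a$, the indicator must be zero, and (16) then gives $|z_e-z_e^*|<r/2$.

The penalty in (17) therefore vanishes near $\theta$, so $\theta$ is a local minimizer of $F$. Different selections give different minimizers. Hence $M\ge2^{|A|}$. ∎

### A.6 Proof of Theorem 3

Now $|f_e'|\le1/s_e$, with equality when $|t-y_e|=s_e$. The density of $s_e$ is bounded above, and is bounded below near zero. Call $e$ *dominant* if
$$|y_e|\ge2,\qquad s_e\le\frac1{a\log^3a},\qquad\sum_{e'}\frac1{s_{e'}}\le a\log^2a,$$
where the sum is over the other cells in its column. A column contains at most one dominant cell.

The third condition has probability $1-o(1)$. Indeed, with probability $1-O(1/\log a)$ all the $s_{e'}$ exceed $1/(a\log a)$, and the sum truncated at this level has mean at most $Ca\log a$. The three conditions are independent. Thus each column, independently, contains a dominant cell with probability at least $C^{-1}\log^{-3}a$.

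Whp there are therefore at least $C^{-1}b/\log^3a$ dominant cells. By (B), whp no row contains more than $C(b/a)\log a$ cells with $s_e\le1/a$.

Shift the global minimizer as in Lemma 2. At most $Ca^{4/5}$ rows and $Cba^{-1/5}$ columns have $|\theta_v|\ge1/2$. These contain at most $Cba^{-1/5}\log a$ dominant cells. Hence some dominant cell $e=(i,j)$ has $|\mu_e|<1$ at the global minimizer.

Minimize $F$ over the slab $|\mu_e-y_e|\le s_e$. On its boundary, move $\theta_j$ so as to enter the slab. Then $f_e$ decreases at rate at least $a\log^3a$, while the other terms increase at total rate at most $a\log^2a$. The minimum is thus attained in the interior and is a local minimum of $F$. It has $|\mu_e|>1$, so it differs from the global minimizer. ∎
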